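# HOW MANY ARBITRARY PAIRS CAN A SUPERVISED MATCHING DISTANCE EXPLAIN?

Claude

*Autonomous unpublished manuscript*

Supervised matching fits a distance to pairs chosen by experts. We ask how many pairs such a distance can reproduce exactly when the pairing is random. For Gaussian data with $p$ covariates and a distance of fixed rank $r$, the answer under optimal matching is $p+(\frac12+o(1))\,rp/\log_2p$. Below this threshold, almost every pairing is the unique optimal matching for some distance. Above it, almost none is. The excess over $p$ has order $rp/\log p$ for every rank up to $p$. Thus, to first order, a Mahalanobis distance explains no more pairs than a single weight vector until its rank reaches order $\log p$. Under the stricter nearest neighbor rule, a single weight vector explains at most $p+6\log p$ pairs.

*Keywords and phrases:* Matching, distance metric learning, overfitting, capacity, second moment method.

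## 1. Introduction.

Evaluations of public health policy often pair each treated unit, such as a county that reopened its schools, with a similar control. A distance decides what counts as similar. Zhang, Shi and Huang (2024) propose to learn this distance from pairs formed by domain experts. For covariate vectors $x,y\in\mathbb R^p$, their distance and the more general Mahalanobis distance of Xing et al. (2002) are, in squared form,

$$|\beta^T(x-y)|^2\quad\text{and}\quad|B^T(x-y)|^2,\tag{1}$$

where $\beta\in\mathbb R^p$ and $B\in\mathbb R^{p\times r}$.

However, reproducing the experts' pairs is evidence about the experts only if arbitrary pairs could not have been reproduced as well. Zhang et al. point out that a weight vector giving equal scores within every pair has zero loss and overfits. Such a vector exists for any $p-1$ pairs. With more pairs, exact ties become impossible, but reproducing a matching does not require them. Since a linear classifier fits about $2p$ random labels (Cover, 1965), one might expect overfitting to continue up to a larger multiple of $p$, and $r$ times further for $B$.

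In this paper, we show that both expectations are wrong. For every fixed rank the threshold is $p$ to first order, and we find the second-order term with its exact constant. We also find the order of that term for all ranks.

## 2. Method.

Let $x_1,x_2,\dots$ be controls and $y_1,y_2,\dots$ treated units, with $x_i$ paired to $y_i$. We say that $B$ *explains* the first $n$ pairs if they form its unique optimal matching:

$$\sum_{i=1}^n|B^T(x_i-y_i)|^2<\sum_{i=1}^n|B^T(x_i-y_{\pi(i)})|^2\quad\text{for every permutation }\pi\ne\mathrm{id}.\tag{2}$$

Zhang et al. assume the stronger *nearest neighbor* property

$$|B^T(x_i-y_i)|<|B^T(x_i-y_j)|\quad\text{for all }i\ne j,\tag{3}$$

with $r=1$. Define the *capacity* $N_r$ as the largest $n$ for which some $B\in\mathbb R^{p\times r}$ satisfies (2), and define $N_r^{nn}$ likewise from (3). We study pairings that carry no information.

**ASSUMPTION 1.** *All $x_i$ and $y_i$ are independent $N(\mu,\Sigma)$ vectors, with $\Sigma$ nonsingular.*

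The laws of the capacities do not depend on $\mu$ or $\Sigma$, so we take $\mu=0$ and $\Sigma=I$. Translating one group does not affect (2), so the results on $N_r$ also allow different group means. Exact ties give $p-1\le N_r^{nn}\le N_r$ almost surely.

### 2.1. *Capacity of Related Models.*

For $r=1$, optimal matching pairs units of equal rank in the score. Cover (1967) counted the orderings that linear scores can induce. In our setting, fewer than $n^2$ hyperplanes divide the weight vectors into at most $(en^2/p)^p$ cells, each producing one matching. Comparing with $n!$ gives

$$p-1\le N_1\le p+(2+o_P(1))\,p/\log p.\tag{4}$$

This leaves open whether a weight vector can do appreciably better than exact ties. In sliced optimal transport, Tanguy, Chapel and Delon (2025) realize every permutation when $p\ge2n-1$. Kaetsu, Isobe and Imaizumi (2026) do so with great-circle slices of a sphere in ambient dimension at least $n+2$. Neither result reaches $n>p$.

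Barnfield et al. (2026) consider an unrestricted bilinear score $y^TWx$, under which each $x_i$ must rank its partner first. They prove the sharp threshold $p^2\sim2n\log n$. Giorlandino, Goldt and Maillard (2026) treat ranks proportional to $p$, with a sharp threshold for a decoupled model and achievability for the original one. These results agree in order with ours at large rank. They do not cover small ranks, positive semidefinite distances or optimal matching.

### 2.2. *Proposed Approach.*

#### 2.2.1. *Problem Formulation.*

Put $m_i=(x_i+y_i)/\sqrt2$ and $d_i=(x_i-y_i)/\sqrt2$. These are independent standard Gaussian vectors. Applying (2) to a transposition gives

$$|B^T(d_i-d_j)|<|B^T(m_i-m_j)|.\tag{5}$$

Hence the points $(B^Tm_i,B^Td_i)$ lie on the graph of a 1-Lipschitz map. This is the parametrization of Minty (1962). Exact ties correspond to the zero map.

#### 2.2.2. *Problem Solution.*

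The following heuristic guides the proof. A fine zigzag with slopes $\pm1$ stays close to the zero map but is $\sqrt2$ times longer. Placing $n$ points on it therefore gains a factor $2^{n/2}$ in the number of solutions. Each pair beyond the $p$th must land near the zigzag by chance. The permitted error is the spacing between the points, about $n^{-1/r}$ in each coordinate. Gain and cost balance when $2^{n/2}=n^{(n-p)/r}$.

We prove that such solutions exist and that no other Lipschitz map does better. The existence proof uses the second moment method, as for symmetric perceptrons (Aubin, Perkins and Zdeborová, 2019). Oscillating constraints also appear in the square wave perceptron of Benedetti et al. (2025). Like Barnfield et al., we finish by repairing a small set of pairs, although our repair is different.

### 2.3. *Asymptotic Property of the Capacity.*

All limits are taken as $p\to\infty$, and "whp" means with probability tending to one.

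**THEOREM 2.1.** *For every fixed $r\ge1$,*

$$N_r=p+\Big(\frac12+o_P(1)\Big)\frac{rp}{\log_2p}.$$

*The lower bound holds whenever $r=o(\log p)$.*

**THEOREM 2.2.** *There are absolute constants $c,C>0$ such that, for any ranks $1\le r=r(p)\le p$ and any $\varepsilon_p\downarrow0$, whp*

$$p+\varepsilon_p\frac{rp}{\log p}\le N_r\le p+C\frac{rp}{\log p}\qquad\text{and}\qquad N_r^{nn}\ge c\Big(p+\frac{rp}{\log p}\Big).$$

**THEOREM 2.3.** *For all $p\ge1$ and $k\ge2$,*

$$P(N_1^{nn}\ge p+k)\le(p+k)^3\,3^{-(k-1)/2}.$$

*In particular, $N_1^{nn}\le p+6\log p$ whp.*

All three theorems are proved in the Appendix.

## 3. Results.

### 3.1. *Which Pairings Can Be Justified.*

By exchangeability, $P(N_r\ge n)$ is the expected fraction of the $n!$ pairings of a sample that some distance explains. Suppose $n$ exceeds $p$ by $(1-\varepsilon)p/(2\log_2p)$. An analyst free to choose $\beta$ can then present almost any pairing as the unique optimal matching. With $1+\varepsilon$ in place of $1-\varepsilon$, almost no pairing can be presented in this way.

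The nearest neighbor assumption becomes refutable much sooner. With $p=1000$, the chance that 1050 random pairs satisfy it for any $\beta$ is below $0.003$.

### 3.2. *Effect of the Rank.*

Theorem 2.2 shows that $N_r/p\to1$ in probability exactly when $r=o(\log p)$. In that range, multiplying the number of parameters by $r$ affects only the second-order term. An unrestricted Mahalanobis distance has capacity of order $p^2/\log p$.

### 3.3. *Limitations.*

The results concern exact fits to Gaussian data, and the zigzag argument gives no efficient algorithm. We do not determine the sharp constant for general growing ranks, or the exact order of $N_1^{nn}-p$.

## Appendix.

Write $L=\log p$ and $n=p+k$. The $n\times p$ matrices $X,Y,M,D$ have rows $x_i,y_i,m_i,d_i$. We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Let $\mathcal G$ be the event that all four matrices have operator norm at most $3\sqrt n$. It holds whp when $n\ge p$.

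We use Gaussian concentration for Lipschitz functions. We also use its set form: a standard Gaussian vector is farther than $t$ from a set $A$ with probability at most $e^{-t^2/4}/P(A)$. Constants $c,C$ may change from line to line, and auxiliary symbols are local to each subsection.

### A.1. *The Lower Bound in Theorem 2.1.*

Let $r=o(L)$ and $0<\varepsilon<1$. Constants here may depend on $\varepsilon$. Take

$$k=\lfloor(1-\varepsilon)rp/(2\log_2p)\rfloor,\qquad\delta=p^{-(1+\varepsilon)/r},\qquad\eta=\tfrac12\varepsilon^2\log2.$$

Then $k=o(p)$, $p^{-2}\le\delta\to0$, and $k\log(1/\delta)\le(\frac12\log2-\eta)p$.

Let $g$ be an odd triangle wave with period $4\omega$ and slopes $\pm s$, where $\frac12\le s<1$ and $\omega\le\frac12$. Thus $|g|\le\omega$. With $\phi$ the standard normal density and $d\beta$ the uniform probability on the unit sphere, define

$$f(a,b)=\frac{1\{|b-g(a)|\le\delta\}}{2\delta\phi(b)},\qquad Z=\int\prod_{i=1}^nf(\beta^Tm_i,\beta^Td_i)\,d\beta.$$

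The function $f$ is even. Relative to the standard Gaussian law, it is the density of $(a,g(a)+t)$, where $a$ is standard normal and $t$ is independent and uniform on $[-\delta,\delta]$.

Let $\chi(\rho)=Ef(z)f(z')$, where $z,z'$ are jointly Gaussian, each standard, with cross-covariance $\rho I$. Mehler's formula gives $\chi(\rho)=\sum_j\rho^jEf_j^2$, with $f_j$ the Hermite component of degree $j$. Put $\theta=\sqrt{1-\rho^2}$. Then $EZ^2=E\chi(\rho)^n$, where $\rho$ is the inner product of two independent uniform unit vectors. Its density is at most $\sqrt p\,\theta^{p-3}$.

**LEMMA A.1.** *One can fix $s$ and $\omega$ so that, for large $p$ and all $|\rho|<1$,*

$$\theta\chi(\rho)\le1-c\rho^2\qquad\text{and}\qquad\theta^{p-3}\chi(\rho)^n\le e^{-cn\rho^2}.$$

**PROOF.** As $\chi$ is even, take $\rho\ge0$. The density of a $\rho$-correlated normal pair relative to an independent one is

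$$K_\rho(a,b)=\frac1\theta\exp\Big\{\frac{2\rho ab-\rho^2(a^2+b^2)}{2\theta^2}\Big\}=\frac1\theta\exp\Big\{-\frac{\rho(a-b)^2}{2\theta^2}+\frac{\rho(a^2+b^2)}{2(1+\rho)}\Big\}.\tag{6}$$

For such a pair $(a,a')$, let $Q(t,t')=EK_\rho(g(a)+t,g(a')+t')$. Then $\chi$ is the average of $Q$ over $[-\delta,\delta]^2$. We first study $h(\rho)=\theta Q(0,0)$. By (6),

$$h(\rho)\le e^{\omega^2/2}E\exp\{-\rho(g(a)-g(a'))^2/(2\theta^2)\}.\tag{7}$$

Given $a$, the density of $g(a')$ is at most $C/\min(\theta,\omega)$. For $\theta\le\frac12$, the expectation in (7) is therefore at most $1-c\min(1,\omega^2/\theta^2)$, with $c$ absolute. Fix an absolute $\theta_0\le\frac12$ with $\theta_0^2\le c/2$. Then $h\le e^{-\omega^2}$ whenever $\theta,\omega\le\theta_0$.

For $\theta\ge\theta_0$, apply Poisson summation to $(a,a')$ modulo $4\omega$. Its density relative to the uniform law differs from 1 by $O(e^{-c/\omega^2})$, together with two derivatives in $\rho$. Under the uniform law, $g(a)$ and $g(a')$ are independent and uniform on $[-s\omega,s\omega]$. Expanding the first exponential in (6) gives

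$$h(\rho)=1-\frac{s^2\omega^2\rho^2}{3\theta^2}+R(\rho),\qquad|R''|\le C\omega^4.$$

Here $R$ is even and $R(0)=0$. For each sufficiently small fixed $\omega$, it follows that $h\le1-c\rho^2$ throughout $[0,1)$.

As $\rho\to1$, $(g(a)-g(a'))/\theta$ converges in law to $N(0,s^2)$. The right side of (7) thus tends to $e^{\omega^2/2}(1+s^2)^{-1/2}$. Choose $s$ near 1, then $\omega$ and $\theta_1$ small, so that $h\le2^{-1/2}e^{\eta/4}$ for $\theta\le\theta_1$.

We now restore $\delta$. On $\{\theta\ge\theta_1\}$, we have $\theta\chi\to h$ in $C^2$, and both functions are even and equal 1 at zero. Also $\theta^{-k-3}\le e^{C(k+3)\rho^2}$ there. This proves both claims on that set.

For $\theta\le\theta_1$, note that $K_\rho$ is a positive semidefinite kernel. Writing $Q$ as an integral of $K_\rho(a,a')K_\rho(g(a)+t,g(a')+t')$ over independent normals shows that $Q$ is one too. By (6),

$$\chi\le\max_{|t|\le\delta}Q(t,t)\le e^{C\delta}Q(0,0).$$

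Hence $\theta\chi\le2^{-1/2}e^{\eta/2}<1$. If $\theta\ge\delta/5$, then

$$\theta^{p-3}\chi^n\le(5/\delta)^{k+3}(2^{-1/2}e^{\eta/2})^n\le e^{-\eta n/4}.$$

If $\theta<\delta/5$, the bound $\chi\le\sup f\le5/(2\delta)$ gives the smaller estimate $(5/\delta)^{k+3}2^{-n}$. □

**LEMMA A.2.** *Whp $Z>0$, and $1/Z=O_P(1)$.*

**PROOF.** Let $V$ be the covariance of $(a,g(a)+t)$ and $\alpha=|V-I|^2$. Then $\chi=1+\alpha\rho^2/2+O(\rho^4)$, so Lemma A.1 gives $\alpha\le1-c$. Let $\tilde f$ be the density of $N(0,V)$ relative to $N(0,I)$, and define $\tilde\chi$ and $\tilde Z$ from it. A Gaussian integral gives

$$\tilde\chi=\det(I-\rho^2(V-I)^2)^{-1/2}\le(1-\alpha\rho^2)^{-1/2}\le\theta^{-\alpha}.$$

Thus $\tilde\chi$ satisfies the second bound of Lemma A.1. So does $\chi_\times=Ef(z)\tilde f(z')\le(\chi\tilde\chi)^{1/2}$.

The functions $f$ and $\tilde f$ have the same Hermite components up to degree three, and $\chi(\frac12),\tilde\chi(\frac12)$ are bounded. All three correlation functions therefore equal $1+\alpha\rho^2/2+O(\rho^4)$ on $|\rho|\le\frac12$, uniformly in $p$. Substituting $\rho=x/\sqrt n$ and using dominated convergence,

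$$E(Z-\tilde Z)^2=E(\chi^n-2\chi_\times^n+\tilde\chi^n)\to0.$$

It remains to bound $\tilde Z$ from below, for which we follow an argument of Talagrand (2003, Section 2.2). Up to a deterministic factor, $\tilde Z=\int e^{\beta^TH\beta}d\beta$. Here $H$ is a combination of $M^TM$, $D^TD$ and $M^TD+D^TM$ with bounded coefficients. Let $\Gamma$ be the mean of $\beta\beta^T$ under the probability proportional to this integrand. We have

$$E\tilde Z=1,\qquad E\tilde Z^2\le C,\qquad E\tilde Z^2|\Gamma|^2=E\rho^2\tilde\chi^n\le C/n.$$

By the Paley–Zygmund and Markov inequalities, $A=\mathcal G\cap\{\tilde Z\ge\frac12,\ |\Gamma|\le C/\sqrt n\}$ has probability at least $c$. Moving $(M,D)$ a distance $t$ from a point of $A$ changes $H$ to $H'$ with $|H'-H|\le C(t\sqrt n+t^2)$. Jensen's inequality gives

$$\log\tilde Z'\ge\log\tilde Z+\operatorname{tr}((H'-H)\Gamma)\ge-C(1+t^2).$$

The distance to $A$ is $O_P(1)$, which finishes the proof. □

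Draw the $r$ columns of $B$ independently from the probability proportional to the integrand of $Z$. Fix a constant $\Lambda$. Call $i$ *crowded* if $|B^T(m_i-m_j)|\le\Lambda\delta\sqrt r$ for some $j\ne i$.

**LEMMA A.3.** *The number of crowded indices is $o_P(n)$.*

**PROOF.** For $i\ne j$, put $\psi_{ij}(\beta)=\exp\{-(\beta^T(m_i-m_j))^2/(\Lambda\delta)^2\}$. Its expectation for a fixed unit $\beta$ is $t\sim\Lambda\delta/2$. Let $G_{ij}$ be its mean under the sampling law. Given the data, $i$ and $j$ crowd each other with probability at most $\min\{1,(eG_{ij})^r\}$.

We have $EZ^2(G_{ij}-t)^2=E\chi(\rho)^{n-2}\xi(\rho)$. Here $\xi$ is defined like $\chi$, but from the even, mean-zero function $f(z_i)f(z_j)(\psi_{ij}-t)$ on $\mathbb R^4$. Always $\xi\le\chi^2$, and Mehler's formula gives $0\le\xi(\rho)\le4\rho^2\xi(\frac12)$ for $|\rho|\le\frac12$.

Moreover $\xi(\frac12)\le Ct^2$. Indeed, $K_{1/2}$ is bounded on $[-1,1]^2$, and the two projections of $m_i-m_j$ have a bounded joint density. Since $\chi\ge1$, Lemma A.1 yields $EZ^2(G_{ij}-t)^2\le Ct^2/n$. By Lemma A.2,

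$$\sum_{i\ne j}(G_{ij}-t)^2=O_P(nt^2).$$

For $r=1$, Cauchy–Schwarz gives $\sum G_{ij}=O_P(n^2t)=o_P(n)$. For $r\ge2$, use

$$\min\{1,(eG_{ij})^r\}\le(2et)^r+4e^2(G_{ij}-t)^2,$$

together with $(2et)^r=p^{-1-\varepsilon+o(1)}$ and $t\to0$. □

We now repair the crowded pairs, using the following consequence of Candès and Tao (2005, Lemma 2.2 and Theorem 1.6). Let $W$ be a standard Gaussian matrix with $p$ columns and at most $4p$ rows. Whp, for every set $S$ of at most $cp$ rows and every $e\in[-1,1]^S$, there is $\gamma$ with $(W\gamma)_S=e$ and $\|W\gamma\|_\infty\le1$. The statement for sign vectors extends to the cube by convexity.

Apply this to the stacked matrix $(M;D)$, once for each column of $B$ and at scale $\delta$. Write $a_i=B^Tm_i$ and $e_i=B^Td_i-g(a_i)$, with $g$ acting coordinatewise. At crowded indices we keep $a_i$ fixed and make $e_i=0$. Every other entry of $MB$ and $DB$ moves by at most $\delta$.

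At an uncrowded index we then have $|e_i|\le3\delta\sqrt r$ and $|a_i-a_j|\ge(\Lambda-2)\delta\sqrt r$. So the $a_i$ are almost surely distinct, and

$$|e_i|\le\frac3{\Lambda-2}|a_i-a_j|\quad\text{for all }i\ne j.\tag{8}$$

Put $u_i=\sqrt2B^Tx_i=a_i+g(a_i)+e_i$ and $v_i=\sqrt2B^Ty_i=a_i-g(a_i)-e_i$. The map $a+g(a)\mapsto a-g(a)$ acts coordinatewise with slopes in $[\nu,1/\nu]$, where $\nu=(1-s)/(1+s)$. It is the gradient of a $\nu$-strongly convex function $\Psi$, and $|v_i-\nabla\Psi(u_i)|\le(1+1/\nu)|e_i|$. Also $|u_i-u_j|\ge(1-s)|a_i-a_j|-|e_i|-|e_j|$. If $\Lambda$ is large in terms of $s$, (8) gives

$$\Psi(u_j)-\Psi(u_i)>v_i^T(u_j-u_i)\quad\text{for all }i\ne j.$$

Summing along any nontrivial permutation proves (2). □

### A.2. *The Upper Bound in Theorem 2.1.*

Here $r$ is fixed, $1\le q\le r$, and $k=\lceil(1+\varepsilon)rp/(2\log_2p)\rceil$. Constants may depend on $r$. For a 1-Lipschitz map $g:\mathbb R^q\to\mathbb R^q$, define

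$$b_h(x)=\min_{\|G\|\le1}\sup_y\frac{|g(x+y)-g(x)-Gy|}{h+|y|^2/h}.$$

This function takes values in $[0,1]$ and is $2/h$-Lipschitz. The next lemma is a form of quantitative differentiation (compare Dorronsoro, 1985).

**LEMMA A.4.** *Given $\zeta',h_0>0$, there is $h_1$ such that the following holds for large $p$. For every such $g$ and every diagonal $S$ with diagonal entries at least $L$, some $h\in[h_0,h_1]$ satisfies $Eb_h(\xi)\le\zeta'$, where $\xi\sim N(0,S^2)$.*

**PROOF.** Take a large integer $\Lambda\ge h_0$ and nested grids of side $\Lambda^{2j}$, for $0\le j\le J=q\Lambda^{2q+5}$. Up to $o(1)$ in total variation, the law of $\xi$ is a mixture of uniform laws on the largest cubes. We work with that mixture.

Let $G_j$ be the average of $\nabla g$ over the level-$j$ cube containing $\xi$. By orthogonality of martingale differences, some $j<J$ has $E|G_j-G_{j+1}|^2\le q/J$. Let $Q$ be the level-$(j+1)$ cube containing $\xi$. With probability at least $1-1/\Lambda$, we have $|G_j-G_{j+1}|\le\Lambda^{-2}$ on all $\Lambda^{2q}$ subcubes of $Q$.

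In that case, put $\ell=\Lambda^{2j}$ and consider the 2-Lipschitz map $g(x)-G_{j+1}x$. Its averages over the two end faces of any axis-parallel run of subcubes differ by at most $\ell$. Its oscillation on $Q$ is therefore at most $C\ell$.

Take $h=\Lambda\ell$. With probability $1-O(\Lambda^{-1/2})$, the point $\xi$ is at least $\sqrt\Lambda h$ from the boundary of $Q$. The ratio defining $b_h(\xi)$ is then at most $C/\Lambda$ for $|y|\le\sqrt\Lambda h$, and at most $2/\sqrt\Lambda$ otherwise. Hence $Eb_h(\xi)\le C\Lambda^{-1/2}+o(1)$. □

**LEMMA A.5.** *For every $\eta>0$ there is $\lambda\in(0,1)$ such that whp the following holds. For every set $I_0$ of $p$ rows and all $q\times q$ matrices $G_i$ with $\|G_i\|\le1$, the operator $J\Delta=(\Delta^Td_i-G_i\Delta^Tm_i)_{i\in I_0}$ on $\mathbb R^{p\times q}$ satisfies*

$$\det(J^TJ+\lambda pI)\le(2e^{\eta-1}p)^{pq}.$$

**PROOF.** First fix $I_0$ and the $G_i$. Let $\Xi$ be an independent standard Gaussian $pq\times pq$ matrix, and put $R=J+\lambda^{1/4}\Xi$. Let $e_l$ be the elementary symmetric polynomials in the eigenvalues of $J^TJ$. Using the singular value decomposition, expanding in minors and applying $l!\ge x^le^{-x}$ with $x=\sqrt\lambda p$, we obtain

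$$E_\Xi(\det R)^2=\sum_ll!\,\lambda^{l/2}e_{pq-l}\ge e^{-\sqrt\lambda p}\det(J^TJ+\lambda pI).$$

The matrix $R$ consists of $p$ independent Gaussian blocks $R_i$ of $q$ rows, with $ER_i^TR_i\preceq(2+q\sqrt\lambda)I$. Let $P_i$ project onto the orthogonal complement of the earlier rows, which has dimension $q(p-i+1)$. Then

$$(\det R)^2=\prod_i\det(R_iP_iR_i^T)\le\prod_i(|R_iP_i|^2/q)^q.$$

By Gaussian concentration, the conditional mean of the $i$th factor on the right is at most $\big(\sqrt{(2+q\sqrt\lambda)(p-i+1)}+C\big)^{2q}$. Thus $E(\det R)^2\le\{(2+q\sqrt\lambda)^pp!\}^qe^{O(\sqrt p)}$. For small $\lambda$, Jensen's inequality shows that $\Phi=\log\det(J^TJ+\lambda pI)$ has mean at most $pq\{\log(2p/e)+\eta/2\}$.

The function $\Phi$ is $C_\lambda$-Lipschitz in $J$, and hence in $(M,D)$. It exceeds its mean by $\eta pq/4$ with probability at most $e^{-cn^2}$. This permits a union bound over $I_0$ and over $1/n$-nets for the $G_i$, which give $e^{O(n\log n)}$ choices in all. On $\mathcal G$, passing to the nets changes $\Phi$ by $O(1)$. □

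We now prove the upper bound. Fix $\eta$ small in terms of $\varepsilon$. We work on $\mathcal G$ and on the event of Lemma A.5 for all $q\le r$.

*Step 1: reduction to a short list.* Suppose $B$ satisfies (2). By (5) and Kirszbraun's extension theorem, $B^Td_i=g(B^Tm_i)$ for a 1-Lipschitz $g$. Rotating on the right, we may take the columns of $B$ orthogonal, with lengths $s_a$. Rescale so that

$$p^{1-2\eta}\le\prod_a\max(1,s_a)\le p^{1-\eta}\quad\text{and no }s_a\text{ lies in }(1,L).$$

This is possible. The first condition allows an interval of logarithmic scale factors of length at least $\eta L/r$, and the second excludes measure at most $r\log L$.

Keep the $q$ columns of length at least $L$, round their lengths up to integers, and put these integers in a diagonal matrix $S$. Restrict $g$ to the retained coordinates by setting the other inputs to zero and discarding the other outputs. The equations now hold up to total Euclidean error $C\sqrt n$.

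Let $I$ be the set of rows with $B^Tm_i\in S[-L,L]^q$. It omits at most $9rn/L^2$ rows. This box contains $O(L^qp^{1-\eta})$ lattice points, and $|g|\le p^3$ on it. Recording rounded values at those points, we can replace $g$, with error $C$ on the box, by one of $e^{o(n)}$ fixed 1-Lipschitz maps.

We obtain a deterministic list of $e^{o(n)}$ triples $(S,I,g)$. For one of them there is $B_1$ with

$$B_1^TB_1=S^2,\qquad|F(B_1)|\le C_0\sqrt n,\qquad F(B):=(B^Td_i-g(B^Tm_i))_{i\in I},\tag{9}$$

where $C_0$ depends only on $r$. It suffices to bound the probability of (9), on our two events, by $e^{-cn}$ for each triple.

*Step 2: expected volume.* Let $\Omega$ consist of the matrices within distance $\sqrt L$ of $\{B:B^TB=S^2\}$. On $\Omega$ we have $S^{-1}B^TBS^{-1}=I+o(1)$. The formula for the volume of a ball gives

$$\operatorname{vol}\Omega\le(\det S)^p(2\pi e/p)^{pq/2}e^{o(n)}.\tag{10}$$

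For $B\in\Omega$ and constant $R$, bounding the Gaussian density by its maximum gives

$$P(|F(B)|\le R\sqrt{pq}\mid M)\le(\det S)^{-|I|}(eR^2)^{pq/2}e^{o(n)}.\tag{11}$$

Take $\lambda$ from Lemma A.5. Then choose $\zeta$ small, $h_0\ge12/\zeta$ large and $\zeta'$ small, in that order. Take $h$ from Lemma A.4. Since $N(0,B^TB)$ is within $o(1)$ of $N(0,S^2)$ in total variation, $Eb_h(B^Tm_i)\le2\zeta'$ for all $B\in\Omega$.

*Step 3: solutions with $\sum_Ib_h(B_1^Tm_i)>\zeta n$.* Every $B$ in the unit ball around such a solution satisfies $|F(B)|\le(C_0+6)\sqrt n$ and $\sum_Ib_h(B^Tm_i)\ge\zeta n/2$. This ball has volume at least $(c/p)^{pq/2}$.

For fixed $B$, Chernoff's inequality bounds the probability of the second condition by $(4e\zeta'/\zeta)^{\zeta n/2}$. Apply Markov's inequality to the volume of the set of $B\in\Omega$ satisfying both conditions. By (10) and (11), such a solution exists with probability at most $C^n(4e\zeta'/\zeta)^{\zeta n/2}\le e^{-n}$.

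*Step 4: the remaining solutions.* Let $G_i$ attain the minimum defining $b_h(B_1^Tm_i)$, and form $J$ from $p$ rows of $I$. By Lemma A.5, the ellipsoid

$$\mathcal E=\{\Delta:|J\Delta|^2+\lambda p|\Delta|^2\le h^2pq\}$$

has volume at least $(\pi e^{2-\eta}h^2/p)^{pq/2}e^{-o(n)}$. Its semiaxes are at most $h\sqrt{q/\lambda}$. Hence $B_1+\mathcal E\subset\Omega$, and a uniform $\Delta\in\mathcal E$ satisfies $E|\Delta^Tm_i|^4+E|\Delta^Td_i|^4\le Ch^4/\lambda^2$.

Pad $J\Delta$ with zeros on the remaining rows of $I$, of which there are at most $k$. The definition of $b_h$ gives

$$E|F(B_1+\Delta)-F(B_1)-J\Delta|^2\le Ch^2\lambda^{-2}(\zeta n+k).$$

By the choices of $\zeta$ and $h_0$, at least half of $\mathcal E$ satisfies $|F(B_1+\Delta)|\le e^\eta h\sqrt{pq}$. Apply Markov's inequality with (10), (11) and $R=e^\eta h$. Such a solution exists with probability at most

$$(\det S)^{p-|I|}(2e^{3\eta})^{pq/2}e^{o(n)}\le\{2^{-(1-2\eta)(1+\varepsilon)}\cdot2e^{3\eta}\}^{rp/2}e^{o(n)}.$$

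This is at most $e^{-cn}$ for small $\eta$, which completes the proof of Theorem 2.1. □

### A.3. *Proof of Theorem 2.2.*

For a nonnegative vector $\lambda$, define

$$\kappa(\lambda)=\max\{\lambda^Tt:\|t\|_\infty\le1,\ |t|^2\le L\}=\min_{\lambda'}\{\|\lambda'\|_1+\sqrt L\,|\lambda-\lambda'|\}.\tag{12}$$

The equality is norm duality. Note that $|\lambda|\le\kappa(\lambda)$.

**LEMMA A.6.** *Let $p\le n\le p^3$, and let $U,V$ be independent standard Gaussian matrices of the same size, with $n$ rows and at most $p$ columns. Fix disjoint blocks of $b=\lfloor p^{1/4}\rfloor$ rows that cover at least $n/2$ rows. For $\lambda\ne0$, let $\Gamma$ be the maximum of $\operatorname{tr}(\operatorname{diag}(\lambda)U^T(W-I)V)$ over doubly stochastic $W$ that mix rows only within blocks. Then, for large $p$ and $\kappa=\kappa(\lambda)$,*

$$P(\Gamma\le n\kappa/20,\ \|U\|,\|V\|\le3\sqrt n)\le2\exp(-cn\kappa^2/|\lambda|^2).$$

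**PROOF.** Let $t$ attain the maximum in (12). Within one block, put $c_{ij}=\sum_a\lambda_aU_{ia}V_{ja}$ and $w_{ij}=\prod_aK_{t_a/4}(U_{ia},V_{ja})$. Given either of its two rows, $w_{ij}$ has mean 1. Also

$$Ew_{ij}^2=\prod_a(1-t_a^2/16)^{-1}\le p^{1/8},\qquad Ew_{ij}c_{ij}=\kappa/4.$$

The row and column sums of $(w_{ij}/b)$ therefore have mean 1 and variance $O(p^{-1/8})$.

The entrywise $\ell_1$ distance from a nonnegative square matrix to the doubly stochastic matrices is at most twice the total absolute error of its row and column sums (Altschuler, Weed and Rigollet, 2017, Lemma 7). The $c_{ij}$ are subexponential with scale $|\lambda|$, so $E\max c_{ij}^2\le CL^2\kappa^2$. Since $Ec_{ii}=0$, the optimal contribution of a block has mean at least

$$b\kappa(1/4-CLp^{-1/16})\ge b\kappa/5.$$

Its variance is at most $Cb^2L^2\kappa^2$. The blocks are independent, so Chebyshev's inequality gives $\Gamma\ge n\kappa/11$ whp. On $\{\|U\|,\|V\|\le3\sqrt n\}$, the function $\Gamma$ is $C\sqrt n|\lambda|$-Lipschitz. The set form of Gaussian concentration proves the claim. □

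*Upper bound.* Take $n=\lceil p+C_1rp/L\rceil$ and $q=\min(r,\lfloor\varepsilon L\rfloor)$. Here $\varepsilon$ is a small absolute constant, and $C_1$ is chosen large afterwards. Put $\Gamma_W(B)=\operatorname{tr}(B^TX^T(W-I)YB)$. Condition (2) implies $\Gamma_W(B)\le0$ for all doubly stochastic $W$.

Whp, simultaneously for all such $W$ and all $A$ of rank at most $2r$,

$$|\operatorname{tr}(AX^TWY)|\le Cn\sqrt L\,|A|.\tag{13}$$

To see this, fix a permutation matrix $W$ and a matrix $Y$ with $\|Y\|\le3\sqrt n$. The supremum over $|A|\le1$ is $3\sqrt n$-Lipschitz in $X$ and has mean at most $C\sqrt{rnp}\le Cn\sqrt L$. Concentration permits a union bound over the $n!\le e^{3nL}$ permutations. We work on $\mathcal G$ and (13).

Suppose $B$ satisfies (2). Write its columns as $s_ab_a$, with the $b_a$ orthonormal and the $s_a$ decreasing. Scale so that $\prod_{a\le q}\max(1,s_a)=p^{1/4}$. Split $B=(H,T)$ after column $q$, and put $\lambda=(s_a^2)_{a>q}$ and $\kappa=\kappa(\lambda)$.

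A volume bound gives a net of at most $C^{qp}p^{p/4}$ normalized heads $H'$, approximating each column of $H$ within distance 1. For any normalized head, all but $9nq/L$ rows of $MH'$ lie in the ellipsoid with semiaxes $\sqrt Ls'_a$. This ellipsoid meets at most $(CL/q)^{q/2}p^{1/4}\le p^{1/3}$ unit lattice cubes. The same statements hold for $DH'$.

*Case 1: $\kappa\le1280q$.* Let $P$ average the rows whose images $H'^Tm_i$ share a cube. This is a doubly stochastic projection of rank at most $10nq/L$, and it is independent of $D$ for fixed $H'$. By (12), (13) and $\mathcal G$,

$$\tfrac12\{|(I-P)DH|^2-|(I-P)MH|^2\}=\Gamma_P(H)\le-\Gamma_P(T)\le Cnq.$$

Since $|(I-P)MH'|^2\le nq$ and $|H-H'|^2\le q$, we get $|(I-P)DH'|^2\le Cnq$. Given $M$, the exponential Markov inequality bounds the probability of this by

$$e^{Cnq}\prod_{a\le q}(1+s_a'^2)^{-(n-\operatorname{rank}P)/2}\le e^{C'nq}p^{-n/4}.$$

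The union over the net has probability at most $e^{Cnq-kL/4}$, with $C$ absolute. Treating $n\le2p$ and $n>2p$ separately gives $kL\ge\frac12\min(C_1,1/\varepsilon)nq$. The bound therefore tends to zero.

*Case 2: $\kappa>1280q$.* Now $q=\lfloor\varepsilon L\rfloor<r$, and the normalization gives $\|\lambda\|_\infty\le C_\varepsilon$. Taking $t$ proportional to $\lambda$ in (12) yields $|\lambda|^2\le\max(C_\varepsilon\kappa,\kappa^2/L)$. Hence $|\lambda|\le C_\varepsilon\kappa/\sqrt L$.

Choose a net within the normalized matrices of this case. It approximates head columns within 1, tail directions within a small constant $\zeta$, and the entries of $\lambda$ within $p^{-2}$. Its size is at most $\exp(C_{\varepsilon,\zeta}rp)$.

Fix a net point $(H',T')$, with tail value $\kappa'$, and condition on $MH'$ and $DH'$. All but $18\varepsilon n$ rows occupy at most $p^{2/3}$ pairs of cubes. We can thus form blocks as in Lemma A.6, each contained in one pair of cubes. The projections on the tail directions are independent of this conditioning. By that lemma, outside an event of probability $2e^{-c_\varepsilon nL}$, some $W$ mixing within blocks has $\Gamma_W(T')>n\kappa'/20$. Since $nL\ge C_1rp$, this holds whp for the whole net.

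We have $|TT^T-T'T'^T|\le2\zeta|\lambda'|+1/p$, where $\lambda'$ belongs to the net point. For small $\zeta$, (13) then gives $\Gamma_W(T)>n\kappa'/40$.

Let $P$ average within blocks and fix the other rows. Then $W-I=(I-P)(W-I)(I-P)$, so

$$|\Gamma_W(H)|\le|(I-P)MH|^2+|(I-P)DH|^2\le32nq.$$

Thus $\Gamma_W(B)>0$, a contradiction. This proves the upper bound.

*Lower bounds.* First let $C_2L\le r\le c_2p$ and $n=\lfloor c_3rp/L\rfloor\ge p$. Standard Wishart estimates show that whp $A=(D^TD-nI)/\sqrt{np}$ satisfies $\|A\|\le C$, $\operatorname{tr}A=o(p)$ and $\operatorname{tr}A^2\ge p/2$. Hence at least $c_2p$ of its eigenvalues lie below $-c$.

Let $B$ contain orthonormal eigenvectors for the $r$ smallest eigenvalues. Then $\sigma^2:=|DB|^2/(nr)\le1-c\sqrt{p/n}$. Given $D^TD$, the law of $D$ is invariant under left rotations. By concentration on the sphere, whp all $|B^Td_i|$ and $|B^T(d_i+d_j)|/\sqrt2$, for $i\ne j$, equal $\sigma\sqrt r+O(\sqrt L)$.

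The matrix $MB$ is standard Gaussian and independent of $D$. Also $\sqrt2(x_i-y_j)=m_i-m_j+d_i+d_j$. Whp, for all $i\ne j$,

$$\sqrt2\{|B^T(x_i-y_j)|-|B^T(x_i-y_i)|\}\ge\sqrt r\{\sqrt{2(1+\sigma^2)}-2\sigma\}-C\sqrt L\ge c\sqrt{rp/n}-C\sqrt L.$$

This is positive for small $c_3$, so (3) holds. Monotonicity in $r$ and $N_r^{nn}\ge p-1$ give the stated bound on $N_r^{nn}$ for all ranks.

The same estimate gives $N_r-p\ge crp/L$ when $r\ge C_3L$, for a large constant $C_3$. When $r<C_3L$, apply Section A.1 with the smaller rank $\lceil\sqrt{\varepsilon_p}\,r\rceil=o(L)$. □

### A.4. *Proof of Theorem 2.3.*

Suppose $\beta$ satisfies (3). The treated scores are distinct, and their Voronoi cells are intervals. The $i$th cell contains $\beta^Tx_i$, $\beta^Ty_i$ and their midpoint $\beta^Tm_i/\sqrt2$.

Let $a$ and $b$ index the highest and lowest cells, and let $D'$ be $D$ without these two rows. All other cells lie between the two extreme midpoints. Summing their lengths gives

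$$2\|D'\beta\|_1\le\beta^T(m_a-m_b),$$

and the right side is positive.

Put $z=D'(D'^TD')^{-1}(m_a-m_b)$. Then $\beta^T(m_a-m_b)=z^TD'\beta$, so $\|z\|_\infty\ge2$.

For fixed $a$ and $b$, the vector $z$ is rotationally invariant in $\mathbb R^{n-2}$. The inverse Wishart identity shows that $|z|^2$ has the law of $2\chi_p^2/\chi_{k-1}^2$, with independent chi-squared variables. Since $p\le n-2$, each $z_i^2$ is stochastically at most $2\xi^2/\chi_{k-1}^2$, where $\xi$ is an independent standard normal variable. Therefore

$$P(|z_i|\ge2)\le Ee^{-\chi_{k-1}^2}=3^{-(k-1)/2}.$$

A union bound over $a$, $b$ and $i$ proves the inequality. The last assertion follows from $3\log3>3$. □
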